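# Transporting causal (in)direct effects when mediator and outcome are never recorded together: minimax rates without completeness or source conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of transported direct and indirect effects rely on a sample in which the outcome is recorded with the mediators of the target site. We consider designs with no such sample, in which mediator and outcome are linked only through an earlier mediator. The effects then depend on an integral equation whose operator is unknown and may be arbitrarily ill-posed. Let $s$ be the smaller of the smoothness-to-dimension ratios of the outcome regression and the transport weight. We show that uniform root-$n$ estimation is possible if and only if $s>1/4$, and that the minimax rate is $n^{-2s}$ when $s<1/4$. Smoothness of one function therefore cannot compensate for roughness of the other. Earlier guarantees that leave the operator unrestricted need $s>1/2$ and give $n^{-s}$ below that. Our estimator runs in nearly linear time and yields Wald intervals above the threshold. The same rates hold in proximal causal inference.

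## 1 Introduction

Sites that evaluate one intervention seldom record the same variables. Rudolph and Díaz (2022) showed how to predict stochastic direct and indirect effects in a target site that lacks the outcome, allowing for multivariate mediators and an intermediate confounder. Their estimators and later extensions (Rudolph et al., 2024; Beclin et al., 2026) learn the outcome regression from people on whom both the outcome and the target's mediators were recorded.

There may be no such people. Consider a housing experiment like Moving to Opportunity, in which a voucher changes the neighborhood, the neighborhood changes the school environment, and the school environment affects behavior. The target city may have surveyed schools, while the source cities hold one file linking neighborhoods to schools and another linking neighborhoods to behavior.

The outcome regression then solves an integral equation, and the transport weight solves the adjoint equation. The same pair of equations arises in nonparametric instrumental variable regression (Severini and Tripathi, 2012) and in proximal causal inference (Miao et al., 2018; Cui et al., 2024), where the solutions are called bridge functions. Root-$n$ theory for these problems usually restricts the unknown operator through completeness, a measure of ill-posedness, or a source condition (Ghassami et al., 2022; Bennett et al., 2023). Such restrictions concern the strength of the link between the variables and are hard to justify. Kallus et al. (2021) avoided them by assuming only that both bridge functions lie in known classes. Their bound depends on the complexity of those classes. For smoothness $\alpha$ in dimension $d$, it is $n^{-1/2}$ when $\alpha>d/2$ and $n^{-\alpha/d}$ when $\alpha<d/2$.

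We determine what can be achieved when the operator is unrestricted. The root-$n$ threshold is $d/4$, each bridge function must exceed it, and the optimal rate below it is $n^{-2\alpha/d}$. To our knowledge, neither the threshold nor the rate was known.

Section 2 defines the effects and the model. Section 3 gives the estimating function and the minimax rate. Section 4 constructs an optimal estimator for a general class of bridge functionals. Section 5 applies the results to proximal inference and to networks of sites, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Notation and definition of the effects

Let $S$ indicate the source ($S=1$) or target ($S=0$) population. Let $W$ be baseline covariates, $A$ a binary treatment, and $Z$ an intermediate confounder, with $W$ and $Z$ finitely valued. Let $L\in[0,1]^{d_L}$ and $M\in[0,1]^{d_M}$ be an earlier and a later mediator, and let $Y\in[-1,1]$ be the outcome. We assume the structural equations

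$$
\begin{gathered}
W=f_W(S,U_W);\quad A=f_A(S,W,U_A);\quad Z=f_Z(S,W,A,U_Z);\\
L=f_L(S,W,A,Z,U_L);\quad M=f_M(W,L,U_M);\quad Y=f_Y(W,A,Z,M,U_Y),
\end{gathered}\tag{1}
$$

with $S$ and the errors mutually independent. Thus, given $W$, site and treatment affect $M$ through $L$, and $L$ affects $Y$ through $M$.

We sample $n$ independent units and record $(S,W,A,Z)$ on each. In the target we also record $M$. In the source we record either $(L,M)$ or $(L,Y)$, according to an independent fair coin. No unit has both $M$ and $Y$.

### 2.1 Transported stochastic effects

Let $G_a$ be a random draw from the law of the counterfactual mediator $M_a$ given $(S,W)$. As in Rudolph and Díaz (2022), the parameter is

$$\theta=\theta(a',a^\star)=\mathsf E(Y_{a',G_{a^\star}}\mid S=0).$$

The indirect effect is $\theta(1,1)-\theta(1,0)$ and the direct effect is $\theta(1,0)-\theta(0,0)$. Under (1),

$$
\theta=\sum_{w,z}\mathsf p(w\mid S=0)\,\mathsf p(z\mid a',w,S=0)\,\psi_{wz},\qquad
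\psi_{wz}=\mathsf E\{h_0(M)\mid a^\star,w,S=0\}. \tag{2}
$$

Here $h_0$ is the outcome regression. We also need the transport weight $\omega_0$:

$$
h_0(m)=\mathsf E(Y\mid a',z,m,w),\qquad
\omega_0(l)=\frac{\mathsf p(l\mid a^\star,w,S=0)}{\mathsf p(l\mid a',z,w,S=1)}.
$$

We suppress their dependence on $(a',a^\star,w,z)$. Neither function can be fitted directly from the recorded data, and neither need be identified.

### 2.2 Statistical model

On $[0,1]^d$, take a sufficiently regular boundary-corrected orthonormal wavelet basis (Cohen et al., 1993; Giné and Nickl, 2016, Section 4.3). Collect the functions of level $\ell=0,1,\dots$ in a vector $\phi_i=(\phi_{ik})_k$ with index $i=\ell d$, and leave the other blocks empty. We use three standard facts:

- a nonempty block has of order $2^i$ members;
- $\sum_k|\phi_{ik}(x)|\lesssim2^{i/2}$ for all $x$;
- the constants lie in the span of block 0.

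Define
$$\|f\|_s^2=\sum_i2^{2si}\Big|\int f\phi_i\Big|^2 .$$
This is equivalent to the Sobolev norm of order $\alpha=sd$, so $s$ is smoothness divided by dimension.

Fix $s_h,s_\omega>0$ and a sufficiently large constant $\Lambda$. The model $\mathcal M(s_h,s_\omega)$ consists of the laws satisfying (1) for which:

1. every stratum of $(S,W,A,Z)$ has probability at least $1/\Lambda$;
2. within each stratum, $L$ and $M$ have marginal densities at most $\Lambda$;
3. for all $(a',a^\star,w,z)$, the density ratio $\omega_0$ exists, $\|h_0\|_{s_h}\le\Lambda$, and $\|\omega_0\|_{s_\omega}\le\Lambda$.

The dependence between $L$ and $M$ is unrestricted. They may be independent, or one may be a function of the other.

## 3 Estimating function and minimax rate for $\theta$

Fix $(w,z)$. Let $O$ consist of three independent records: $M^{(0)}$ from the stratum $(S=0,a^\star,w)$, and $(L^{(1)},M^{(1)})$ and $(L^{(2)},Y^{(2)})$ from the stratum $(S=1,a',z,w)$. Put

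$$
D(O;h,\omega)=h(M^{(0)})+\omega(L^{(2)})Y^{(2)}-\omega(L^{(1)})h(M^{(1)}). \tag{3}
$$

**Lemma 1 (Identification).** *For all square-integrable $h$ and $\omega$,*
$$\mathsf ED(O;h_0,\omega)=\mathsf ED(O;h,\omega_0)=\psi_{wz}.$$
*Hence $\theta$ is identified.*

*Proof.* Within the source stratum, $\mathsf E(Y\mid L)=\mathsf E\{h_0(M)\mid L\}$. So the last two terms of (3) cancel in expectation when $h=h_0$. The law of $M$ given $(L,W)$ is common to all strata, so the first and third terms cancel when $\omega=\omega_0$. Both expectations therefore equal $\mathsf ED(O;h_0,\omega_0)=\psi_{wz}$. If a second model with functions $(h_1,\omega_1)$ gives the same law of $O$, both values of $\psi_{wz}$ equal $\mathsf ED(O;h_0,\omega_1)$. ∎

This is the usual argument for two bridge functions (e.g., Kallus et al., 2021). In our setting the causal model supplies both of them.

Let $s=\min(s_h,s_\omega)$, and let $\kappa\in\{0,1,2\}$ count how many of $s_h,s_\omega$ equal $1/4$. Define

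$$
\rho_n=\begin{cases}n^{-2s},& s<1/4,\\ n^{-1/2}(\log n)^{\kappa/4},& s\ge1/4.\end{cases}
$$

**Theorem 1 (Minimax rate).** *Let $\vartheta$ be $\theta(1,0)$, the indirect effect, or the direct effect. Unless $s_h=s_\omega=1/4$,*

$$
\inf_{\hat\vartheta}\ \sup_{\mathcal M(s_h,s_\omega)}\{\mathsf E(\hat\vartheta-\vartheta)^2\}^{1/2}\asymp\rho_n .
$$

*If $s_h=s_\omega=1/4$, the left side lies between constant multiples of $n^{-1/2}(\log n)^{1/4}$ and $\rho_n$. In particular, the root-$n$ rate is attainable if and only if $s_h>1/4$ and $s_\omega>1/4$.*

For ordinary doubly robust functionals, the root-$n$ boundary is $s_h+s_\omega=1/2$ (Robins et al., 2008, 2009). One nuisance function may then be very rough if the other is smooth. Theorem 1 shows that no estimator has this property here, because the rougher function alone sets the exponent.

Smoothness of the link does not restore the root-$n$ rate either. Appendix C shows that it remains unattainable for $s\le1/4$ when the density of $M$ given $L$ is confined to a $C^k$ ball around the uniform density, for any fixed $k$.

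## 4 Estimators

We construct the estimator for a larger class of parameters, similar to that of Ghassami et al. (2022). Let $h$ and $\omega$ be functions on two probability spaces. Assume each space has an orthonormal basis of $L^2$, split into blocks $\phi_i$ with $\sup|\phi_i|^2\lesssim2^i$, and define $\|\cdot\|_s$ as above. Cubes and finite disjoint unions of cubes are examples. Let

$$
D(O;h,\omega)=R_h\,h(X_0)+R_\omega\,\omega(V_0)-\sum_{k=1}^KR_k\,\omega(V_k)h(X_k), \tag{4}
$$

where the $R$'s, $X$'s and $V$'s are known functions of $O$. We observe $n$ independent copies of $O$ and assume:

(i) The $R$'s, and the marginal density of each $X_k$ and $V_k$, are bounded by $\Lambda$.

(ii) There are $h_0,\omega_0$ and a number $\psi$ such that $\mathsf ED(O;h_0,\omega)=\mathsf ED(O;h,\omega_0)=\psi$ for all $h,\omega\in L^2$.

(iii) $\|h_0\|_{s_h}\le\Lambda$ and $\|\omega_0\|_{s_\omega}\le\Lambda$.

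Let $\bar n=\lfloor n/3\rfloor$, and let $\hat\psi$ and $\hat\sigma$ be as defined in Sections 4.1 and 4.2.

**Theorem 2 (Uniform risk bound).** *Under (i)–(iii), $\mathsf E(\hat\psi-\psi)^2\le C\rho_n^2$ for $n\ge3$. The constant $C$ depends only on $\Lambda,K,s_h,s_\omega$ and the bases.*

**Theorem 3 (Asymptotic normality).** *Fix a law satisfying (i)–(iii) with $s>1/4$.*

*(a) If $1/\hat\sigma=O_P(1)$, then $\sqrt{\bar n}(\hat\psi-\psi)/\hat\sigma\rightsquigarrow N(0,1)$.*

*(b) Suppose $h_0$ and $\omega_0$ are the only solutions of (ii) in $L^2$. Then the average of $\hat\psi$ over the three cyclic rotations of the folds is asymptotically linear, with influence function $D(O;h_0,\omega_0)-\psi$.*

Part (a) justifies Wald intervals even when neither bridge function is identified. It is a pointwise statement; Graham and Rotnitzky (2026) discuss obstacles to local uniformity in ill-posed problems. When $\Lambda$ and the indices are known, Theorem 2 and Chebyshev's inequality give uniformly valid intervals of length $O(\rho_n)$.

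### 4.1 One-pass estimation of the bridge functions

If $s>1/4$, set $\gamma_i^h=\gamma_i^\omega=1/(1+i)$. Otherwise set $\gamma_i^h=2^{(1/4-s_h)i}$ and $\gamma_i^\omega=2^{(1/4-s_\omega)i}$. On the domains of $h$ and $\omega$, respectively, define the features

$$\xi_j=2^{-j/4}\gamma_j^h\phi_j,\qquad \chi_i=2^{-i/4}\gamma_i^\omega\phi_i .$$

We represent $h=\sum_jv_j^\top\xi_j$ and $\omega=\sum_iu_i^\top\chi_i$ by their coefficient sequences $v$ and $u$.

Let $J=\lceil2\log_2n\rceil$. Define vectors $r(O),b(O)$ and a matrix $\Phi(O)$ by their blocks:

$$
\begin{gathered}
r_j(O)=R_h\,\xi_j(X_0)\,1\{j\le J\},\qquad b_i(O)=R_\omega\,\chi_i(V_0)\,1\{i\le J\},\\
\Phi_{ij}(O)=\sum_kR_k\,\chi_i(V_k)\xi_j(X_k)^\top\,1\{i+j\le J\}.
\end{gathered}
$$

The truncated estimating function is
$$D_J(O;v,u)=r(O)^\top v+u^\top b(O)-u^\top\Phi(O)v.$$

Given a fold $O_1,\dots,O_{\bar n}$, start from $u^{(0)}=v^{(0)}=0$. With step size $\eta=1/(n\rho_n)$, use each observation once:

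$$
\begin{aligned}
u^{(t)}&=u^{(t-1)}+\eta\{b(O_t)-\Phi(O_t)v^{(t-1)}\},\\
v^{(t)}&=v^{(t-1)}-\eta\{r(O_t)-\Phi(O_t)^\top u^{(t-1)}\}.
\end{aligned}\tag{5}
$$

Return the averages of the iterates over $t=0,\dots,\bar n-1$.

### 4.2 One-step estimator

Split the sample into three folds of size $\bar n$. Run (5) on the first fold and keep the average $\hat v$. Run it afresh on the second and keep the average $\hat u$. Let $\hat\psi$ and $\hat\sigma$ be the sample mean and standard deviation of $D_J(O;\hat v,\hat u)$ on the third fold. To estimate $\theta$, do this for (3) in each stratum and use empirical frequencies in (2).

For $s>1/4$ the procedure does not depend on $s_h$, $s_\omega$ or $\Lambda$. With compactly supported wavelets, each observation has $O(\log n)$ nonzero features. Sparse storage then gives a total cost of $O(n\log^2n)$ operations.

Recursion (5) is stochastic gradient descent–ascent (Nemirovski et al., 2009), which Dai et al. (2017) applied to conditional moment problems. Fitting the two functions on separate folds follows Newey and Robins (2018), and truncation along a hyperbola appears in Robins et al. (2008). Ordered products of one-observation matrices, which (5) forms implicitly, were used by Kong and Valiant (2018) to estimate matrix polynomials.

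The new step is the analysis. The standard argument controls the trace of the second-moment matrix of the iterates, which calls for $s>1/2$. Because $\hat u$ and $\hat v$ are independent, it is enough to control the Frobenius norm of that matrix. At step size $n^{-1/2}$, this norm stays bounded as soon as $s>1/4$.

## 5 Illustrative examples

### 5.1 Proximal causal inference

Let $A$ be a treatment subject to unmeasured confounding, and let $Y$ be bounded. Let $V$ be a treatment proxy and $X$ an outcome proxy, each taking values in a cube. The proximal functional for the mean outcome under treatment (Cui et al., 2024) is the number $\psi$ in (ii) for

$$D(O;h,\omega)=h(X)+A\,\omega(V)\{Y-h(X)\}.$$

**Corollary 1.** *Over all laws of $(A,V,X,Y)$ satisfying (i)–(iii), the minimax risk for $\psi$ obeys the conclusions of Theorem 1.*

Assumption (i) involves only marginal densities. Theorems 2 and 3 therefore also apply when the same continuous covariates are appended to both $V$ and $X$.

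### 5.2 Networks of sites

Suppose $M_1\to\cdots\to M_p\to M_{p+1}=Y$ is a Markov chain. Its transitions are common to all sites and its initial law is site-specific. Let $j_0,\dots,j_N=p+1$ be distinct indices, in any order. The target records $M_{j_0}$, and site $e=1,\dots,N$ records the pair $(M_{j_{e-1}},M_{j_e})$. Write $V_e$ for the earlier member of that pair and put $h_{p+1}(y)=y$. Then

$$
D=h_{j_0}(M_{j_0}^{(0)})+\sum_{e=1}^N\omega_e(V_e)\big\{h_{j_e}(M_{j_e}^{(e)})-h_{j_{e-1}}(M_{j_{e-1}}^{(e)})\big\}
$$

has the form (4) on disjoint unions of cubes.

If $h_j=\mathsf E(Y\mid M_j)$, every term of the sum has mean zero. If $\omega_e$ is the target-to-site density ratio of $V_e$, the expectation telescopes to the target mean of $Y$. So (ii) holds with $\psi$ equal to that mean. Under (i) and (iii) with $s>1/4$, it is estimable at rate $n^{-1/2}$ along any fixed path of overlapping studies.

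## 6 Conclusions

Under model (1), transported (in)direct effects can be estimated without a sample containing both mediator and outcome, and without assumptions on the strength of the link between the mediators. The root-$n$ rate is available exactly when each bridge function has smoothness above a quarter of its dimension.

Some questions remain. Our bounds differ by a factor $(\log n)^{1/4}$ at the single point $s_h=s_\omega=1/4$. At or below the threshold, the estimator uses the smoothness indices. Theorem 1 treats finitely valued $W$ and $Z$, since continuous ones would add a further nuisance function to (2).

## Appendix A: Uniform risk bound (Theorem 2)

We pad finite vectors with zeros and work in $\ell^2$. Write $|\cdot|$ for its norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $\Pi_I$ project onto blocks $0,\dots,I$, and let $\Pi_I^\perp$ project onto the remaining blocks.

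Put $\tau=n\rho_n^2\ge1$, so that $\eta^2\tau=1/n$. Put $\varepsilon=n^{-2s}$ if $s\le1/4$, and $\varepsilon=n^{-1/2}/\log n$ otherwise. In both cases $\varepsilon\le\rho_n$.

### A.1 Truncation

Let $v^\circ$ and $u^\circ$ represent $h_0$ and $\omega_0$. By (iii), $|v^\circ|+|u^\circ|\lesssim1$. Let $T$ be the operator with blocks
$$T_{ij}=\sum_k\mathsf E\{R_k\chi_i(V_k)\xi_j(X_k)^\top\},\qquad i,j\ge0.$$
Cauchy–Schwarz, (i) and orthonormality give $\|T_{ij}\|\lesssim2^{-(i+j)/4}\gamma_i^\omega\gamma_j^h$. The right side is at most $2^{-s(i+j)}$ if $s\le1/4$, and at most $2^{-(i+j)/4}/(1+i+j)$ otherwise.

By Schur's test, the norm of a block operator is at most the largest row or column sum of its block norms. Hence $\|T\|\lesssim1$ and $\|T-\mathsf E\Phi\|\lesssim\varepsilon$.

Assumption (ii) gives $\mathsf Eb=\Pi_JTv^\circ$, $\mathsf Er=\Pi_JT^\top u^\circ$ and $\psi=u^{\circ\top}Tv^\circ$. Since $\mathsf E\Phi$ has no nonzero rows or columns beyond block $J$, it follows that

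$$
\|\mathsf E\Phi-T\|+|\mathsf Eb-Tv^\circ|+|\mathsf Er-T^\top u^\circ|\lesssim\varepsilon. \tag{6}
$$

### A.2 A norm for random vectors

For a square-integrable random vector $U$, define

$$\|U\|_\diamond=\|\mathsf E\,UU^\top\|_F^{1/2}.$$

This is the Schatten 4-norm of the map $x\mapsto x^\top U$ from $\ell^2$ to $L^2(\mathsf P)$, so it satisfies the triangle inequality. It has four further properties.

- **(N1)** For nonrandom $x$ and $Q$, $\|x\|_\diamond=|x|$ and $\|QU\|_\diamond\le\|Q\|\|U\|_\diamond$.
- **(N2)** If $U$ and $U'$ are independent, then $\mathsf E(U^\top U')^2\le\|U\|_\diamond^2\|U'\|_\diamond^2$. Indeed, the left side is the Frobenius inner product of the two second-moment matrices.
- **(N3)** Subtracting a conditional expectation of $U$ does not increase $\|U\|_\diamond$. It decreases the second-moment matrix in the positive semidefinite order.
- **(N4)** For martingale differences, $\|\sum_tU_t\|_\diamond^2\le\sum_t\|U_t\|_\diamond^2$, because their second-moment matrices add.

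**Lemma 2.** *If $U$ is independent of $O$, then*

$$
\|\Phi(O)U\|_\diamond+\|\Phi(O)^\top U\|_\diamond\lesssim\sqrt\tau\,\|U\|_\diamond,\qquad
\|b(O)\|_\diamond+\|r(O)\|_\diamond\lesssim\sqrt\tau .
$$

*If $s>1/4$ and $\Pi_I^\perp$ is applied to each of the four vectors on the left, the bounds hold with $\sqrt\tau$ replaced by $\beta_I=\{\sum_{i>I}(1+i)^{-4}\}^{1/4}$.*

*Proof.* By the triangle inequality we may take $K=1$ and write $(R,V,X)$ for $(R_1,V_1,X_1)$. For any matrix $G$ with blocks $G_{ii'}$, orthonormality gives

$$
\mathsf E\{\phi_i(V)^\top G_{ii'}\phi_{i'}(V)\}^2\lesssim\int|\phi_i|^2\,|G_{ii'}\phi_{i'}|^2\lesssim2^i\|G_{ii'}\|_F^2 .
$$

The same bound holds with $2^{i'}$ in place of $2^i$. Taking the smaller one,

$$
\|\chi_i(V)^\top G_{ii'}\chi_{i'}(V)\|_{L^2}\lesssim\gamma_i^\omega\gamma_{i'}^\omega\,2^{-|i-i'|/4}\|G_{ii'}\|_F. \tag{7}
$$

The analogous inequality holds for $\xi(X)$.

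Let $\Gamma=\mathsf E\,UU^\top$, and let $\|G\|_F=1$. By independence,

$$
\langle G,\mathsf E(\Phi U)(\Phi U)^\top\rangle_F
=\sum_{i+j\le J}\ \sum_{i'+j'\le J}\mathsf E\big[R^2\,(\chi_i^\top G_{ii'}\chi_{i'})\,(\xi_j^\top\Gamma_{jj'}\xi_{j'})\big].
$$

By Cauchy–Schwarz and (7), this is at most a constant times

$$
\sum_{i+j\le J}\ \sum_{i'+j'\le J}\gamma_i^\omega\gamma_{i'}^\omega\gamma_j^h\gamma_{j'}^h\,2^{-(|i-i'|+|j-j'|)/4}\,\|G_{ii'}\|_F\|\Gamma_{jj'}\|_F. \tag{8}
$$

It suffices to bound (8) by a multiple of $\tau\|\Gamma\|_F$ and take the supremum over $G$.

*Case $s\ge1/4$.* Enlarge the range of summation to all indices at most $J$, so that the sum factorizes. For either sequence $\gamma$, Cauchy–Schwarz and $2\gamma_i^2\gamma_{i'}^2\le\gamma_i^4+\gamma_{i'}^4$ give

$$
\sum_{i,i'\le J}\gamma_i\gamma_{i'}2^{-|i-i'|/4}\|G_{ii'}\|_F\lesssim\Big(\sum_{i\le J}\gamma_i^4\Big)^{1/2}\|G\|_F. \tag{9}
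$$

The sum of fourth powers is $J+1$ when the corresponding smoothness index equals $1/4$, and is bounded otherwise. So (8) is $O(J^{\kappa/2}\|\Gamma\|_F)=O(\tau\|\Gamma\|_F)$.

*Case $s<1/4$.* Let $\Omega_{ij}=2^{(1/4-s)(i+j)}1\{i+j\le J\}$. This dominates $\gamma_i^\omega\gamma_j^h$ on the range of summation. Let $\tilde G$ and $\tilde\Gamma$ be the matrices of blockwise Frobenius norms. Then (8) is at most
$$\langle\tilde G,\Omega\tilde\Gamma\Omega^\top\rangle_F\le\|\Omega\|^2\|\Gamma\|_F.$$
Schur's test gives $\|\Omega\|^2\lesssim2^{(1/2-2s)J}\asymp n^{1-4s}=\tau$.

For $b$, (7) and (9) give $\|b\|_\diamond^2\lesssim\{\sum_{i\le J}(\gamma_i^\omega)^4\}^{1/2}\lesssim\tau$ in both cases. The bounds for $\Phi^\top$ and $r$ follow by symmetry. For the last assertion, restrict $G$ to blocks with $i,i'>I$ in (9). ∎

### A.3 The iterates

Let $e_t=(u^{(t)}-u^\circ,\ v^{(t)}-v^\circ)$, and define

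$$H=\begin{pmatrix}0&-T\\T^\top&0\end{pmatrix},\qquad Q=\mathrm{Id}+\eta H.$$

Split the increment in (5) into its conditional mean given the past and a martingale difference $\eta\zeta_t$. Write the conditional mean as $\eta(He_{t-1}+d_t)$. Then

$$e_t=Qe_{t-1}+\eta d_t+\eta\zeta_t. \tag{10}$$

Put $x_t=1+\|e_t\|_\diamond$. By (6) and (N1), $\|d_t\|_\diamond\lesssim\varepsilon x_{t-1}$. Since $O_t$ is independent of $e_{t-1}$, Lemma 2 and (N3) give $\|\zeta_t\|_\diamond\lesssim\sqrt\tau\,x_{t-1}$.

The operator $H$ is skew-symmetric, so $Q^\top Q=\mathrm{Id}+\eta^2H^\top H$. As $\eta^2\le1/n$, we have $\|Q^t\|\lesssim1$ for $t\le n$. Iterating (10),

$$e_t=Q^te_0+\eta\sum_{l=1}^tQ^{t-l}(d_l+\zeta_l). \tag{11}$$

Apply the triangle and Cauchy–Schwarz inequalities to the terms in $d_l$, and (N4) to the terms in $\zeta_l$. This gives

$$
x_t^2\lesssim1+\eta^2(n\varepsilon^2+\tau)\sum_{l<t}x_l^2\lesssim1+\frac1n\sum_{l<t}x_l^2 .
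$$

By the discrete Grönwall inequality, $\max_{t\le\bar n}x_t\lesssim1$.

Let $\bar e=\bar n^{-1}\sum_{t<\bar n}e_t$. Summing (10) over $t$ gives

$$
H\bar e=\frac{e_{\bar n}-e_0}{\eta\bar n}-\frac1{\bar n}\sum_{t=1}^{\bar n}(d_t+\zeta_t).
$$

Therefore

$$
\|\bar e\|_\diamond\lesssim1,\qquad\|H\bar e\|_\diamond\lesssim\frac1{\eta n}+\varepsilon+\sqrt{\frac\tau n}\lesssim\rho_n. \tag{12}
$$

### A.4 The one-step estimator

Write $\hat D=D_J(\cdot\,;\hat v,\hat u)$, and let $\mathsf P\hat D$ be its mean given the first two folds. Expanding,

$$
\begin{aligned}
\mathsf P\hat D-\psi={}&-(\hat u-u^\circ)^\top T(\hat v-v^\circ)\\
&+(\mathsf Er-T^\top u^\circ)^\top\hat v+\hat u^\top(\mathsf Eb-Tv^\circ)-\hat u^\top(\mathsf E\Phi-T)\hat v .
\end{aligned}\tag{13}
$$

The vectors $\hat u$ and $\hat v$ are independent. By (N2) and (12), the first term has $L^2$ norm at most
$$\|\hat u-u^\circ\|_\diamond\,\|T(\hat v-v^\circ)\|_\diamond\lesssim\rho_n.$$
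By (N2), (6) and (12), the other three terms have $L^2$ norm $O(\varepsilon)$.

For $O$ in the third fold, (N2) and Lemma 2 give

$$
\{\mathsf E\hat D(O)^2\}^{1/2}\le\|r\|_\diamond\|\hat v\|_\diamond+\|\hat u\|_\diamond\|b\|_\diamond+\|\hat u\|_\diamond\|\Phi\hat v\|_\diamond\lesssim\sqrt\tau .
$$

Hence $\mathsf E(\hat\psi-\mathsf P\hat D)^2\lesssim\tau/\bar n\lesssim\rho_n^2$, which completes the proof. ∎

## Appendix B: Asymptotic normality (Theorem 3)

Now $\tau=1$, $\eta=n^{-1/2}$ and $\sqrt n\,\varepsilon\to0$. Neither $H$ nor $e_0$ depends on $n$. We let $\Pi_I$ act on both components of $e_t$.

**The remainder.** Let $P$ be the projection onto $(\ker H)^\perp$. Let $P_\delta$ be the spectral projection of $H^\top H$ for the interval $(0,\delta^2]$. It commutes with $Q$ and tends strongly to zero as $\delta\downarrow0$. Apply $P_\delta$ to (11) and split $\zeta_l=\Pi_I\zeta_l+\Pi_I^\perp\zeta_l$. Lemma 2, (N3) and (N4) give

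$$
\|P_\delta\bar e\|_\diamond\lesssim|P_\delta e_0|+\sqrt n\,\varepsilon+\|P_\delta\Pi_I\|+\beta_I .
$$

By (12), we also have
$$\|(P-P_\delta)\bar e\|_\diamond\le\delta^{-1}\|H\bar e\|_\diamond\lesssim\delta^{-1}n^{-1/2}.$$
Since $\Pi_I$ has finite rank, $\|P_\delta\Pi_I\|\to0$ as $\delta\downarrow0$. Letting $n\to\infty$, then $\delta\downarrow0$, then $I\to\infty$ shows that $\|P\bar e\|_\diamond\to0$.

We have $\ker H=\ker T^\top\oplus\ker T$. So in the first term of (13), $\hat u-u^\circ$ may be replaced by the first component of $P\bar e$ from the second fold. By (N2) and (12), that term is $o(n^{-1/2})$ in $L^2$. Thus

$$
\sqrt{\bar n}(\hat\psi-\psi)=\bar n^{-1/2}\sum_{\text{third fold}}\{\hat D(O_t)-\mathsf P\hat D\}+o_P(1). \tag{14}
$$

**Part (a).** Let $\hat D_I=D_J(\cdot\,;\Pi_I\hat v,\Pi_I\hat u)$. Then

$$
\hat D-\hat D_I=\hat v^\top\Pi_I^\perp r+\hat u^\top\Pi_I^\perp b-\hat u^\top\Pi_I^\perp\Phi\hat v-\hat v^\top\Pi_I^\perp\Phi^\top\Pi_I\hat u .
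$$

By (N2) and Lemma 2, uniformly in $n$,

$$\mathsf E\{\hat D(O)-\hat D_I(O)\}^2\lesssim\beta_I^2. \tag{15}$$

So replacing $\hat D$ by $\hat D_I$ changes the normalized sum in (14), and also $\hat\sigma$, by $O(\beta_I)$ in $L^2$.

Once $J\ge2I$, $\hat D_I$ is a linear combination of finitely many fixed bounded functions. Its coefficients are $O_P(1)$ by (12) and are independent of the third fold. Conditionally on them, the multivariate central limit theorem and the law of large numbers show that the studentized sum for $\hat D_I$ is asymptotically standard normal. This holds uniformly over bounded coefficient vectors whose variance is bounded away from zero. Because $1/\hat\sigma=O_P(1)$, that restriction holds with probability arbitrarily close to one for large $I$ and $n$. Letting $I\to\infty$ proves (a).

**Part (b).** Uniqueness implies $\ker H=\{0\}$, so $\|\bar e\|_\diamond\to0$. For fixed $I$, the coefficients of $\hat D_I$ then converge in probability to those of $D(\cdot\,;\Pi_Ih_0,\Pi_I\omega_0)$.

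The argument for (15), applied to $(v^\circ,u^\circ)$, shows that these limits form a Cauchy sequence in $L^2(\mathsf P)$. By (i), they converge in $L^1(\mathsf P)$ to $D(\cdot\,;h_0,\omega_0)$. Together with (15), this gives $\hat D\to D(\cdot\,;h_0,\omega_0)$ in $L^2(\mathsf P)$, in probability. We may therefore replace $\hat D$ by its limit in (14). Averaging over the three rotations proves (b). ∎

## Appendix C: Minimax rate (Theorem 1 and Corollary 1)

### C.1 Upper bounds

Except with exponentially small probability, each of the three samples in (3) has at least $n/(4\Lambda)$ records, for every $(w,z)$. Return zero on the exceptional event. Otherwise, condition on the stratum labels and coins, and form $\lfloor n/(4\Lambda)\rfloor$ independent copies of $O$.

Lemma 1 verifies (ii), so Theorem 2 estimates each $\psi_{wz}$ at rate $\rho_n$. The weights in (2) are estimated at rate $n^{-1/2}$, and $|\psi_{wz}|\le1$. This proves the upper bound in Theorem 1. The upper bound in Corollary 1 is a special case of Theorem 2.

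### C.2 Lower bounds

We use mixtures over random signs (Ingster and Suslina, 2003). As with many weak instruments (Mikusheva and Sun, 2022), the link between $L$ and $M$ is spread over too many directions to be detected.

**A random function.** Work on the domain $[0,1]^d$ of a bridge function whose index is $s$. Let $I=\lfloor2\log_2n\rfloor$ if $s\le1/4$, and $I=d$ otherwise. Let $\epsilon_{ik}$ be independent uniform signs. With sums over $0<i\le I$ and the members $k$ of block $i$, put

$$
N=\sum_{i,k}2^{-4si},\qquad F_\epsilon=\sum_{i,k}2^{-si}\epsilon_{ik}\phi_{ik},\qquad
F_\epsilon^*=N^{-1/2}\sum_{i,k}2^{-3si}\epsilon_{ik}\phi_{ik}.
$$

Then $N$ is of order $n^{2-8s}$, $\log n$ or $1$, according as $s<1/4$, $s=1/4$ or $s>1/4$. Both functions integrate to zero, and

$$\|F_\epsilon^*\|_s=1,\qquad\langle F_\epsilon,F_\epsilon^*\rangle=\sqrt N .$$

Every nonempty block in the sum satisfies $2^{(1/2-2s)i}\lesssim\sqrt N$. Hence $\|F_\epsilon^*\|_\infty\lesssim\sum_i2^{-si}\lesssim1$.

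Let $\delta=c\,n^{-1/2}N^{-1/4}$ for a small constant $c>0$. We have $\|F_\epsilon\|_\infty\lesssim n^{1-2s}$ if $s\le1/4$, and $\|F_\epsilon\|_\infty\lesssim1$ otherwise. In all cases,

$$\delta\|F_\epsilon\|_\infty+\delta\sqrt N\lesssim c. \tag{16}$$

**The models.** Define functions $f,f^*$ of $l$ and $g,g^*$ of $m$ as follows.

- If $s=s_h$, let $(g,g^*)=(F_\epsilon,F_\epsilon^*)$, and let $f=f^*$ be one fixed wavelet of level 1.
- Otherwise, let $(f,f^*)=(F_\epsilon,F_\epsilon^*)$, and let $g=g^*$ be one fixed wavelet of level 1.

Let $\varsigma\in\{-1,1\}$ and let $(S,W,A,Z)$ be uniform. Let $L$ be uniform, except that it has density $1+\varsigma cf^*$ when $(S,A)=(0,0)$. Let $Y\in\{-1,1\}$, and set

$$
\mathsf p(m\mid l)=1+\varsigma\delta f(l)g(m),\qquad\mathsf E(Y\mid a,z,m,w)=\varsigma c\,a\,g^*(m).
$$

For $(a',a^\star)=(1,0)$, this gives $h_0=\varsigma cg^*$ and $\omega_0=1+\varsigma cf^*$. We have $h_0=0$ when $a'=0$, and $\omega_0=1$ when $a^\star=1$. By (16), these laws belong to $\mathcal M(s_h,s_\omega)$ when $c$ is small.

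Among target units with $A=0$, the density of $M$ is

$$1+c\delta\langle f,f^*\rangle g(m). \tag{17}$$

It follows that $\theta(1,1)=\theta(0,0)=0$ and

$$\theta(1,0)=\varsigma c^2\delta\langle f,f^*\rangle\langle g,g^*\rangle=\varsigma\Delta,\qquad\Delta=c^3n^{-1/2}N^{1/4}.$$

So each of the three parameters in Theorem 1 changes by $2\Delta$ with the sign $\varsigma$, and $\Delta$ has the order of the claimed lower bound.

**A more informative experiment.** Suppose we observe $n$ draws from (17). Independently, we observe $n$ triples $(L,M,Y)$ with density

$$1+\varsigma\delta f(l)g(m)+y\,c\delta\langle g,g^*\rangle f(l) \tag{18}$$

relative to the uniform law. By (16), we may assume each perturbation term in (17) and (18) is at most $1/4$ in absolute value.

The $(L,M)$ margin of (18) is that of every source stratum. Its $(L,Y)$ margin is that of the source strata with $A=1$. All remaining records are uniform. The actual data can therefore be simulated from this experiment without knowing $(\varsigma,\epsilon)$.

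Let $\mathsf P_{\varsigma,\epsilon}$ be the law of the experiment, and let $\mathsf P_\varsigma$ be its average over $\epsilon$. Define a reference law $\mathsf P_*$ by deleting from (17) and (18) the terms that contain $F_\epsilon$ as a function of $l$ or $m$. Since $\langle F_\epsilon,F_\epsilon^*\rangle=\sqrt N$, the law $\mathsf P_*$ depends on neither $\varsigma$ nor $\epsilon$.

Put $B=\langle F_\epsilon,F_{\epsilon'}\rangle$. For one record, consider the $\mathsf P_*$-expectation of the product of the likelihood ratios at $(\varsigma,\epsilon)$ and $(\varsigma,\epsilon')$.

- If $s=s_h$, it is $1+c^2\delta^2B$ for (17) and $1+\lambda_0\delta^2B$ for (18). Here $\lambda_0=\int f^2/(1+yc\delta\sqrt Nf)\in[0,2]$.
- Otherwise, it is $1$ for (17) and $1+(1+c^2)\delta^2B$ for (18).

Now $B=\sum_{i,k}2^{-2si}\epsilon_{ik}\epsilon'_{ik}$, so $\mathsf Ee^{tB}\le e^{t^2N/2}$. Using $1+x\le e^x$, we obtain, for a nonrandom $\lambda\in[0,3]$,

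$$
1+\chi^2(\mathsf P_\varsigma,\mathsf P_*)\le\mathsf E\exp(n\lambda\delta^2B)\le\exp(9n^2\delta^4N/2)=\exp(9c^4/2).
$$

For small $c$, the total variation distance between $\mathsf P_{+1}$ and $\mathsf P_{-1}$ is therefore at most $1/2$. The mean absolute errors of any estimator under the two mixtures then sum to at least $2\Delta(1-1/2)=\Delta$. Its worst-case root mean squared error is thus at least $\Delta/2$. This proves Theorem 1.

**Smooth links.** Take wavelets of class $C^k$, hold $I$ fixed, and let $n\to\infty$. Then (16) holds for large $n$, and $\mathsf p(m\mid l)\to1$ in $C^k$. The same argument shows that the lower limit of $\sqrt n$ times the minimax risk is at least $c^3N^{1/4}/2$, with $c$ independent of $I$. If $s\le1/4$, then $N\to\infty$ as $I\to\infty$. This proves the remark at the end of Section 3.

**The proximal functional.** Let $A$ be a fair coin. Given $A=1$, draw $(V,X,Y)$ from (18). Given $A=0$, draw $X$ from (17), and draw $V$ and $Y$ independently and uniformly. Direct integration verifies (ii) with
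$$h_0=\varsigma cg^*,\qquad\omega_0=2+\varsigma cf^*,\qquad\psi=\varsigma\Delta/2.$$
Assumptions (i) and (iii) hold as before. These data can also be simulated from the experiment above, so the same argument proves Corollary 1. ∎
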